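# Greedy Lane Covering in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shippers can reduce empty truck movements by combining their lanes into tours of at most $K$ legs. Ergun, Kuyzu and Savelsbergh posed this problem on Euclidean graphs, proposed a greedy algorithm, and conjectured that its approximation ratio is 1.5. For general metrics, Immorlica, Mahdian and Mirrokni showed that the worst-case ratio tends to $1+\ln 2\approx 1.693$ as $K$ grows. In this paper, we show that the same limit is attained on complete digraphs in the Euclidean plane. For all sufficiently large $K$, we construct instances with pairwise disjoint horizontal lanes on which the ratio is arbitrarily close to $1+\ln 2$, however ties are broken. We also show that when the limit on the number of legs is removed, the worst-case ratio is exactly $\sqrt2$, both in the plane and in general metrics.

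## 1 Introduction

A carrier that serves a single truckload lane must bring the truck back empty. When several shippers pool their lanes, one shipper's load can replace another's empty return. Choosing the combinations is an optimization problem: cover all lanes by tours of minimum total length, with at most $K$ legs in each tour.

Ergun, Kuyzu and Savelsbergh [3] introduced this problem and a natural heuristic, which repeatedly selects the tour whose length is most fully used by lanes not yet covered. On random Euclidean instances it came within a few percent of the solutions found by integer programming. They proved that it is a 2-approximation algorithm, gave an example with ratio approaching 1.5, and conjectured that this example is the worst possible.

Immorlica, Mahdian and Mirrokni [5] settled the question for arbitrary metrics, where the worst-case ratio tends to $1+\ln2$. The problem in [3], however, is Euclidean, and there is reason to expect better behavior in the plane. A bad instance needs many tours that share lanes without offering useful shortcuts. In the plane, such tours cross and pass close to one another, and a truck may drive straight between any two locations.

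We show that geometry nevertheless gives no improvement that holds for all $K$. In our planar instances an optimal solution has almost no repositioning, while the greedy solution runs empty for about 41% of its length. The instances require very large $K$, so we also give a five-node example that violates the conjectured bound for $K=3$ under unfavorable tie-breaking. Finally, we show that the limit on the number of legs is essential. Without it, the conjectured bound is true and can be improved to $\sqrt2$, but no further.

## 2 Problem Definition and Worst-Case Ratios

An instance consists of the complete digraph on a finite set of points in a metric space, a set $L$ of arcs called *lanes*, and an integer $K\ge2$. The arc from $u$ to $v$ has length $|uv|$, and $c(\cdot)$ denotes total length. A simple directed cycle is *feasible* if it has at most $K$ arcs. Let OPT be the minimum total length of a set of feasible cycles covering $L$.

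The *price* of a cycle $Z$ that contains an uncovered lane is $c(Z)$ divided by the length of the uncovered lanes on $Z$. This is the reciprocal of the cover factor of [3]. The algorithm *Greedy* chooses a feasible cycle of minimum price until all lanes are covered.

For a chosen cycle $Z$, let $\pi(Z)$ be its price when chosen. The lanes it covers for the first time are its *new* lanes, and we assign them the price $\pi(Z)$. Prices never decrease during a run. They lie in $[1,2]$, because a lane and its reverse form a feasible cycle.

For a function $F$ and a directed segment or arc $a=(u,v)$, write $\Delta F(a)=F(v)-F(u)$. We use the following form of the standard existence theorem for node potentials [1].

**Lemma 1** *Let $U$ be a finite set of arcs in a metric space and let $p\ge1$. Suppose that every closed route formed by distinct arcs of $U$, joined by direct moves, is at least $p$ times as long as these arcs. Then there is a 1-Lipschitz function $F$ on the space with $\Delta F(e)\ge(p-1)c(e)$ for all $e\in U$.*

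**Proof:** We may assume $U\neq\emptyset$. Join every ordered pair $u,v$ of endpoints by an arc of weight $|uv|$, and add each $e\in U$ with weight $-(p-1)c(e)$. By assumption no simple cycle has negative weight. Hence there is a function $F$ on the endpoints such that $-\Delta F(a)$ is at most the weight of $a$ for every arc $a$. It has the required properties on the endpoints, and $x\mapsto\min_v(F(v)+|xv|)$ extends it to the whole space. □

### 2.1 Unconstrained Lane Covering

If $K\ge2|L|$, the cardinality constraint plays no role. An optimal cover can then be found in polynomial time [3]. We study Greedy in this case because it shows what a bad instance must exploit.

**Theorem 1** *If $K\ge2|L|$, then in any metric space Greedy has cost at most $\sqrt2\,\mathrm{OPT}$. The constant is best possible, even in the Euclidean plane.*

**Proof:** Let $W=c(L)$ and $D=\mathrm{OPT}-W$. Let $1+q_e$ be the price of lane $e$, and let $R(q)$ be the length of the lanes with $q_e>q$.

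Fix $q\in(0,1)$ and stop the run when exactly these lanes are uncovered. A closed route through some of them splits into feasible cycles, so Lemma 1 applies with $p=1+q$. Let $F$ be the resulting function. Summing $\Delta F$ around the cycles of an optimal cover gives $\sum_{e\in L}\Delta F(e)\le D$. Summing around the cycles chosen so far gives $\sum_{q_e\le q}\Delta F(e)\ge-\sum_{q_e\le q}q_ec(e)$. Therefore
$$qR(q)\le D+\sum_{q_e\le q}q_ec(e).$$

The piecewise linear function $\Phi(q)=D+\sum_e\min(q_e,q)c(e)$ has derivative $R(q)$, so this inequality says that $2q\Phi'(q)\le\Phi(q)$. Thus $\Phi(q)/\sqrt q$ is nonincreasing. For $0<s\le1$ we obtain $\Phi(1)\le\Phi(s^2)/s\le(D+s^2W)/s$, and the cost of Greedy is
$$W+\Phi(1)-D\le(1+s)W+(1/s-1)D. \tag{1}$$
For $s=\sqrt2-1$ both coefficients equal $\sqrt2$.

To see that the bound is tight, take integers $2\le k<n$ and a long lane from $(n,0)$ to $(0,0)$. For $i=k,\dots,n-1$ add a *tent*: two equally long lanes leading from $(i,0)$ to $(i+1,0)$ through a point above the axis, of total length $\ell_i=n^2/(i(i-1))>1$.

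Suppose that the uncovered lanes are the long lane and tents $i,\dots,n-1$. Put $q=1/\ell_i$ and observe that
$$q\Big(n+\sum_{h\ge i}\ell_h\Big)=q\Big(n+\frac{n^2}{i-1}-\frac{n^2}{n-1}\Big)<i.$$
Let $F$ be a continuous function of the first coordinate with slope $-1$ on $[0,i]$, slope $1$ on $[i,i+1]$, and slope $(1+\tau)q\ell_h$ on $[h,h+1]$ for $h>i$. For small $\tau>0$ it is 1-Lipschitz, and $\Delta F(e)\ge qc(e)$ for every uncovered lane, with equality only on tent $i$. Hence every cycle has price at least $1+q$, and equality requires all its uncovered lanes to belong to tent $i$. The triangle on tent $i$ has this price, while a cycle with one uncovered lane has price at least 2. So Greedy next covers exactly tent $i$, at cost $\ell_i+1$.

It follows that Greedy pays $W+(n-k)+n$. A single cycle covers all lanes at cost $W+k$. If $n\to\infty$ and $k/n\to s=\sqrt2-1$, then $W/n\to1/s$, and the ratio of these costs tends to $(1+2s-s^2)/(1+s^2)=\sqrt2$. □

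### 2.2 Cardinality Constrained Lane Covering

The conjectured bound already fails in the plane for $K=3$. Take $v=(0,0)$, $u=(-12,5)$, $w=(-12,-5)$, $a=(16,\tau)$ and $b=(16,-\tau)$, with $\tau\to0$. The lanes are $(a,b)$ and the arcs of the triangles $(u,v,a)$ and $(v,w,b)$. Greedy may begin with $(v,a,b)$, which has price 1. It must then choose $(u,v,w)$, because $36/26<(29+\sqrt{809})/(13+\sqrt{809})$, and cover $(a,u)$ and $(w,b)$ separately. The ratio tends to $(68+4\sqrt{809})/(58+2\sqrt{809})>1.58$.

Our main result, proved in Sections 4 and 5, determines what happens for large $K$.

**Theorem 2** *For every $\epsilon>0$ and all sufficiently large $K$, there is an instance on a complete digraph in the Euclidean plane, whose lanes are pairwise disjoint horizontal segments, such that $\mathrm{OPT}\le(1+\epsilon)c(L)$ and every run of Greedy costs at least $(1+\ln2-\epsilon)c(L)$.*

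This matches the upper bound of [5], which can be seen as follows. On a cycle $O$ of an optimal cover, the lanes of price at least $p$ have length at most $c(O)/\max(1,p)$, since $O$ was available when the first of them was covered. Integrating over $p\in[0,2]$ shows that Greedy pays at most $(1+\ln2)c(O)$ for the lanes of $O$.

**Corollary 1** *The worst-case ratio of Greedy in the Euclidean plane tends to $1+\ln2$ as $K\to\infty$.*

## 3 Literature

Lane covering and the greedy algorithm are due to Ergun et al. [3], who consider timing constraints in [4]. The closest work to ours is that of Immorlica et al. [5]. Using dual fitting and a factor-revealing program, they prove the bound $1+\ln2$ for metric lengths and show that their analysis is tight in that setting. Our instances make Greedy follow the worst-case price profile of their analysis. The contribution is to realize this profile in the plane with all straight-line moves available. We know of no earlier such realization, and of no earlier statement of Theorem 1.

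Geometric worst cases are known for other greedy heuristics. See Reingold and Tarjan [7] for matching, and Brecklinghaus and Hougardy [2] for the traveling salesman problem. In Lemma 2 we repeatedly replace a segment by several nearly straight paths, and use the fact that a small sideways displacement has only a second-order effect on length. This device is familiar from the study of diamond graphs, as in Newman and Rabinovich [6].

## 4 Construction of the Instances

Fix an integer $m\ge2$ and a small $\delta\in(0,1)$. Put
$$\theta=2^{-1/m},\qquad \eta=1-\theta,\qquad p_j=\theta^{1-j}\quad(1\le j\le m+1),$$
so that $1=p_1<\dots<p_{m+1}=2$.

The good tours will be thin rectangles whose lanes are divided into classes $1,\dots,m$. For $j<m$, lanes of class $j$ from many different rectangles will combine into tours of price about $p_j$. Covering them leaves gaps in the rectangles, which raise the price of what remains. Class $m$ takes up half of each rectangle and is finally covered at price about 2. The cardinality constraint will confine each successive class to smaller groups of rectangles.

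### 4.1 Joining Copies of a Layout

A *loop* consists of the two horizontal sides of a rectangle whose height is $\delta$ times its width. These sides are its *rails*. The lower rail is directed east and the upper rail west. A *layout* $S$ is a finite family of loops with pairwise disjoint rails, each loop having a positive integer multiplicity. As a point set, $S$ is the union of its rails.

Let $\operatorname{size}(S)$ be the total length of the rails without multiplicities, and $\operatorname{mass}(S)$ their total length with multiplicities. A *copy* of $S$ is obtained by scaling, translating, and multiplying all multiplicities by a common factor.

A *marking* is a nonempty finite set of nonoverlapping subintervals of $[0,1]$. By parametrizing each rail from tail to head, we transfer these intervals to every rail. The resulting segments are called *blocks*, and they inherit the direction and multiplicity of the rail. Since the two rails of a loop are opposite, the blocks of a layout, regarded as vectors, sum to zero.

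The next lemma arranges well separated copies of a layout so that their blocks almost form a circulation.

**Lemma 2** *Given a layout $S$, a marking, and $\Lambda\ge1$, there is a layout $S'$, which is a union of copies of $S$, with the following properties.*

*(a) Any two of these copies $X,X'$ are at distance at least $\Lambda\min(\operatorname{size}(X),\operatorname{size}(X'))$.*

*(b) For every 1-Lipschitz function $G$ on the plane, $\sum_b\Delta G(b)\le\delta\operatorname{mass}(S')$, where the sum is over the blocks of $S'$ with multiplicity.*

**Proof:** Scale $S$ to size 1. List its blocks with multiplicity, and let $k$ be their number and $\beta$ their total length. Put $\rho=\Lambda+\operatorname{diam}(S)$ and choose $\lambda>0$ with
$$\rho\lambda\le1/4,\qquad 4\rho^2\lambda\le\delta\beta/(2k).$$

We maintain a family of copies of $S$ and a family of auxiliary directed segments, called *connectors*. Both carry positive rational weights, and the weight of a copy multiplies its multiplicities. The blocks and connectors together will always form a circulation, meaning that the incoming and outgoing weights agree at every point. We start with no copies and with two opposite connectors of length 1 and weight 1.

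To *process* a connector of weight $w$, cut it into equal pieces of length $\ell$ and put $r=\lambda\ell$. Take $\ell$ so small that distinct horizontal lines containing existing rails are more than $4\rho r$ apart.

Consider a piece $(u,v)$ with midpoint $z$. At most one of these lines is within $2\rho r$ of $z$. If there is such a line and it lies above $z$, place a copy of $S$ of size $r$ with a highest point at $z-(0,\Lambda r)$. Otherwise place it with a lowest point at $z+(0,\Lambda r)$. The copy lies within $\rho r$ of $z$ and at distance at least $\Lambda r$ from all these lines. Copies placed at different pieces are at least $\ell-2\rho r\ge\Lambda r$ apart. Thus (a) is preserved.

Give the copy weight $w/k$ and delete the piece $(u,v)$. For each of the $k$ listed blocks $(x,y)$ of the copy, add connectors $(u,x)$ and $(y,v)$ of weight $w/k$. We still have a circulation.

Each new connector has a component of at least $\ell/4$ in the direction of $v-u$, and a perpendicular component of at most $\rho\lambda\ell$. Its length therefore exceeds the former component by at most $2\rho^2\lambda^2\ell$. Because the block vectors sum to zero, the components in the direction of $v-u$ add up to exactly $k\ell$. Hence the weighted length of the connectors does not decrease, and it increases by at most $4\rho^2\lambda^2w\ell$. The weighted length $B$ of the blocks increases by $\lambda\beta w\ell/k$. By the choice of $\lambda$, the weighted length of the connectors always lies between $2$ and $2+\delta B/2$.

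In one *round* we process, one after another, all connectors present at the start of the round. Each round increases $B$ by at least $2\lambda\beta/k$. After finitely many rounds $B\ge4/\delta$, and the connectors then have weighted length at most $\delta B$. The weighted sum of $\Delta G$ over a circulation is zero, so its sum over the blocks is at most $\delta B$. Multiplying all weights by a common denominator gives $S'$. □

### 4.2 Clusters and Classes

We define layouts $S_m,\dots,S_1$ and partitions $P_m,\dots,P_0$ of $[0,1]$ into *marked* and *plain* intervals. Let $S_m$ be a single loop and let $P_m$ consist of one plain interval. For a layout $S$, let $\sigma(S)$ be the smallest distance between two different rails.

Given $S_j$ and $P_j$ with $j\ge1$, choose an integer $n_j\ge4\operatorname{size}(S_j)/\sigma(S_j)$ that is at least as large as all $n_i$ with $i>j$. Form $P_{j-1}$ as follows:

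- Each marked interval of $P_j$ is kept whole and becomes plain.
- Each plain interval of $P_j$ is cut into $n_j$ equal *cells*. Each cell is split into a marked interval of relative length $\eta$ and a plain interval of relative length $\theta$.

If $j\ge2$, obtain $S_{j-1}$ by applying Lemma 2 to $S_j$, with the marked intervals of $P_{j-1}$ and $\Lambda=2m/\delta$.

Scale $S_1$ so that $\operatorname{mass}(S_1)=1$. For every $j$, it is a union of copies of $S_j$, which we call *$j$-clusters*. Two different $j$-clusters $X,X'$ lie in different $i$-clusters of the same $(i-1)$-cluster, for some $i\le j$. Hence
$$\operatorname{dist}(X,X')\ge\frac{2m}{\delta}\min(\operatorname{size}(X),\operatorname{size}(X')). \tag{2}$$

The blocks defined by the marked intervals of $P_j$ are the *$j$-blocks*. There are no $m$-blocks. For $1\le j<m$, every $j$-cluster satisfies Lemma 2(b) with respect to its $j$-blocks. The fraction $b_j$ of a rail occupied by $j$-blocks satisfies $b_m=0$ and $b_j=\eta(1-b_{j+1})$, so
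$$\theta\eta\le b_j\le\eta\qquad(0\le j<m). \tag{3}$$

The *class* of a point on a rail is the least $j$ for which it lies in a $j$-block, or $m$ if there is no such $j$. We disregard the finitely many endpoints of intervals. For $1\le j\le m$ define
$$\omega_j(x)=\begin{cases}0&\text{if $x$ has class less than $j$,}\\ p_j&\text{if $x$ has class at least $j$ and lies in a $j$-block,}\\ p_{j+1}&\text{otherwise.}\end{cases}$$

**Lemma 3** *The rails of a $j$-cluster $X$ can be cut into intervals, called windows, of length at most $\sigma(X)/4$, such that each window lies inside or outside the $j$-blocks and $\omega_j$ has mean 1 on it. In particular, points of class at least $j$ fill at least half of each window.*

**Proof:** We show by induction that points of class at least $j$ fill a fraction $\theta^j$ of every plain interval of $P_j$ and, when $j\ge1$, of each of its cells. This is trivial for $j=0$. For $j\ge1$, the points of class at least $j$ in a cell are the points of class at least $j-1$ in its plain part. They fill a fraction $\theta\cdot\theta^{j-1}$ of the cell.

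Outside the $j$-blocks, take these cells as windows. The mean of $\omega_j$ is $p_{j+1}\theta^j=1$.

A $j$-block is a plain interval of $P_{j-1}$, so it has no points of class $j-1$. If $j\ge2$, take its $n_{j-1}$ cells as windows. If $j=1$, cut it into $n_1$ equal windows. In both cases the mean of $\omega_j$ is $p_j\theta^{j-1}=1$.

Every window has length at most $\operatorname{size}(X)/n_j\le\sigma(X)/4$. The last assertion follows from $\omega_j\le2$. □

### 4.3 Lanes

Nothing so far depends on $K$. For $1\le j\le m$ and each $j$-cluster $X$, cut every maximal interval of class $j$ in $X$ into as few equal *pieces* as possible, each of length at most $4m\operatorname{size}(X)/K$. A piece on a rail of multiplicity $\mu$ gives $\mu$ lanes of class $j$, directed along the rail. Points of class 0 carry no lanes.

Every lane has two nodes of its own. For the moment different nodes may occupy the same point; we separate them at the end of the proof. Any closed route through at most $K/2$ distinct lanes is then a feasible cycle.

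The number of pieces of class $j$ in $X$ is at most $K/(4m)$ plus the number of maximal intervals. Thus there is a $K_0(m,\delta)$ such that the following hold for $K\ge K_0(m,\delta)$.

- **(P1)** A $j$-cluster contains at most $K/(2m)$ pieces of class $j$.
- **(P2)** In a $j$-cluster $X$, every lane of class at least $j$ has length at most $4m\operatorname{size}(X)/K$.

Property (P2) holds because the clusters contained in $X$ have size at most $\operatorname{size}(X)$.

By (P1), each loop has at most $K/2$ pieces. A loop of multiplicity $\mu$ can therefore be covered by $\mu$ feasible cycles, each no longer than the perimeter of its rectangle. Together with (3) this gives
$$\theta\le c(L)\le1,\qquad \mathrm{OPT}\le1+\delta. \tag{4}$$

## 5 Analysis of the Greedy Algorithm

In this section $m$ is fixed. We write $o(1)$ for a quantity that tends to zero with $\delta$, uniformly over all $K\ge K_0(m,\delta)$ and all runs of Greedy.

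Put $a_1=1$, $a_j=(p_{j-1}+p_j)/2$ for $2\le j\le m$, and $a_{m+1}=\infty$. *Phase $j$* consists of the chosen cycles with price in $[a_j,a_{j+1})$. We will prove the following by induction on $j$.

**H($j$).** *At the start of phase $j$, the uncovered lanes of class less than $j$ and the covered lanes of class at least $j$ have total length $o(1)$.*

The statement H(1) is trivial. In Sections 5.1 and 5.2 we fix $j$ and assume H($j$).

### 5.1 The Cost of a Cycle

Let $Z$ be a cycle of phase $j$. Among the $j$-clusters that contain a new lane of $Z$ of class at least $j$, choose one of largest size and call it the *home* of $Z$. The new lanes of class at least $j$ in this cluster are the *home lanes* of $Z$. All other new lanes are *stray*. If there is no such cluster, all new lanes are stray.

**Lemma 4** *The stray lanes of phase $j$ have total length $o(1)$.*

**Proof:** Those of class less than $j$ have length $o(1)$ by H($j$). Suppose $Z$ has stray lanes of class at least $j$, and let $X'$ be a largest $j$-cluster containing one. There are at most $K$ such lanes, so by (P2) their length is at most $4m\operatorname{size}(X')$. Since $Z$ visits both $X'$ and its home, (2) gives $c(Z)\ge4m\operatorname{size}(X')/\delta$. These lanes therefore have length at most $\delta c(Z)$. The whole run costs at most $2c(L)\le2$, and the lemma follows. □

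Let $X$ be a $j$-cluster and $\sigma=\sigma(X)$. For $x$ on a rail of $X$, let $f(x)$ be the integral of $\omega_j-1$ from the tail of that rail to $x$. Along a rail, $f$ is 1-Lipschitz. By Lemma 3 it vanishes at the ends of all windows, so $|f|\le\sigma/4$. Hence $f$ is 1-Lipschitz on $X$, and we extend it to a 1-Lipschitz function on the plane.

If $Z$ has home $X$, let $Z^*$ be the closed route that visits the home lanes in the order of $Z$ and joins them by straight *moves*. The *slack* of a move $(u,v)$ is $|uv|+f(v)-f(u)$. There are three kinds of moves.

- A *jump* joins different rails. Its slack is at least $|uv|/2\ge\sigma/2$.
- A *forward* move along a rail has slack $\int\omega_j$. This is at least the length of its part of class at least $j$.
- A *backward* move along a rail has slack $\int(2-\omega_j)\ge(2-p_{j+1})|uv|$.

Let $h(Z)$ be the length of the home lanes, $g(Z)$ the length of those outside the $j$-blocks, and $r(Z)\ge0$ the total slack. All three are zero if $Z$ has no home. The values of $\Delta f$ sum to zero around $Z^*$, and $c(e)+\Delta f(e)=\int_e\omega_j$ for a home lane $e$. Therefore
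$$c(Z)\ge p_jh(Z)+(p_{j+1}-p_j)g(Z)+r(Z), \tag{5}$$
since the right-hand side is the length of $Z^*$.

On the other hand, $c(Z)$ is at most $\pi(Z)h(Z)$ plus twice the length of its stray lanes. By Lemma 4, uniformly over all sets $\mathcal Z$ of cycles of phase $j$,
$$\sum_{Z\in\mathcal Z}\big((p_{j+1}-p_j)g(Z)+r(Z)\big)\le\sum_{Z\in\mathcal Z}(\pi(Z)-p_j)h(Z)+o(1). \tag{6}$$

### 5.2 Exhausting a Class

Greedy need not follow the circulation built in Lemma 2. We show that whichever cycles it chooses, it covers almost all of class $j$ before the price rises appreciably above $p_j$. Let $A(t)$ be the length of the lanes of class $j$ with price at least $p_j+t$.

**Lemma 5** *If $j<m$, then $A(t)=o(1)$ for every fixed $t>0$.*

**Proof:** Since $A$ is nonincreasing, we may assume $p_j+t\le a_{j+1}$. Stop the run when all its cycles of price less than $p_j+t$ have been chosen. Let $\mathcal Z_t$ be the set of cycles of phase $j$ chosen so far.

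Fix a $j$-cluster $X$. Let $g_X$ and $r_X$ be the sums of $g(Z)$ and $r(Z)$ over the cycles of $\mathcal Z_t$ with home $X$. Among the lanes of class $j$ in $X$, let $A_X$ be the length of those still uncovered. Call such a lane *lost* if it has been covered, but not as a home lane of a cycle of $\mathcal Z_t$, and let $l_X$ be the length of the lost lanes. Then $\sum_XA_X=A(t)$, and $\sum_Xl_X=o(1)$ by H($j$) and Lemma 4.

Select one uncovered lane from each piece of class $j$ in $X$ that still has one. By (P1), every closed route through selected lanes is feasible, and so has price at least $p_j+t$. Let $F$ be given by Lemma 1 with $p=p_j+t$, and put $G=F-f$. Write $G'$ for the derivative of $G$ along the rails, which exists almost everywhere. Observe that:

- $G$ is 2-Lipschitz.
- $G'\ge0$ at points of class less than $j$, since $f'=-1$ there.
- $\Delta G(e)\ge tc(e)$ for every uncovered lane $e$ of class $j$ in $X$.

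All integrals below are over the rails of $X$, each taken once. Let $M(x)$ be the multiplicity of the rail if $x$ lies in a $j$-block, and 0 otherwise. Let $y(x)$ be the number of uncovered lanes of class $j$ through $x$. Let $\phi(x)$ be the number of forward passages through $x$ minus the number of backward passages, made by the routes $Z^*$ with $Z\in\mathcal Z_t$ and home $X$. Here we count home lanes and moves along the rail, but not jumps. We estimate $\int(M-\phi)G'$ from both sides.

*Upper bound.* Lemma 2(b) gives $\int MG'\le2\delta\operatorname{mass}(X)$. Since the routes are closed, $-\int\phi G'$ equals the sum of $\Delta G$ over their jumps. The jumps have total length at most $2r_X$, so
$$\int(M-\phi)G'\le2\delta\operatorname{mass}(X)+4r_X. \tag{7}$$

*Points of class at least $j$.* Let $Y$ be the set of these points. At a point of $Y$, the quantity $M-\phi-y$ equals the number of lost lanes and backward moves through the point, minus the number of forward moves and of home lanes outside the $j$-blocks through it. Put $\gamma=1/(2-p_m)>1$. Since $p_{j+1}\le p_m$, the bounds on slack give
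$$\int_Y|M-\phi-y|\le E_X,\qquad\text{where } E_X=l_X+g_X+\gamma r_X.$$
As $\int_YyG'\ge tA_X$, it follows that
$$\int_Y(M-\phi)G'\ge tA_X-2E_X. \tag{8}$$
Since $y\ge0$, we also have $\int_Y(\phi-M)^+\le E_X$, where $x^+=\max(x,0)$.

*Points of class less than $j$.* Here $0\le G'\le2$, so $(M-\phi)G'\ge-2(\phi-M)^+$. A route that enters a rail at $u$ and next leaves it at $v$ contributes to $\phi$ the signed indicator of the segment from $u$ to $v$. A route without jumps contributes zero. Hence, if a window $J$ contains $k_J$ ends of jumps in its interior, any two values of $\phi$ on $J$ differ by at most $k_J$. On $J$ the function $M$ is constant, and $Y$ fills at least half of $J$. Consequently
$$\int_J(\phi-M)^+\le2\int_{J\cap Y}(\phi-M)^++k_J\sigma/4.$$
There are at most $2r_X/\sigma$ jumps, so $\sum_Jk_J\le4r_X/\sigma$. Summing over the windows gives $\int(\phi-M)^+\le2E_X+r_X$, and hence
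$$\int_{X\setminus Y}(M-\phi)G'\ge-4E_X-2r_X. \tag{9}$$

Inequalities (7)–(9) yield $tA_X\le2\delta\operatorname{mass}(X)+6r_X+6E_X$. Sum over $X$ and apply (6). For a constant $C$ depending only on $m$, we obtain
$$A(t)\le C\sum_{Z\in\mathcal Z_t}\frac{(\pi(Z)-p_j)^+}{t}\,h(Z)+o(1). \tag{10}$$

Finally, fix an integer $T\ge1$ and add the inequalities (10) for $t,t/2,\dots,t/2^{T-1}$. Each left-hand side is at least $A(t)$. For a given cycle $Z$, the nonzero fractions on the right are less than 1 and form a geometric progression with ratio 2, so their sum is less than 2. Since $\sum_Zh(Z)\le1$, we get $TA(t)\le2C+o(1)$. As $T$ is arbitrary, $A(t)=o(1)$. □

### 5.3 The Total Cost

**Proof of Theorem 2:** We first complete the induction. Suppose H($j$) holds and $j<m$. By H($j$) and Lemma 5, the lanes of class at most $j$ left after phase $j$ have length $o(1)$.

Now apply (6) to the whole of phase $j$. For any fixed $t>0$, the home lanes of class $j$ contribute at most $t+A(t)$ to the sum on the right. The other home lanes contribute at most $\frac12(p_{j+1}-p_j)\sum g(Z)$, by the definition of $a_{j+1}$. Hence
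$$\tfrac12(p_{j+1}-p_j)\sum g(Z)\le t+o(1).$$
Since $t$ is arbitrary, $\sum g(Z)=o(1)$. With Lemma 4, this shows that the lanes of class greater than $j$ covered in phase $j$ have length $o(1)$. Thus H($j+1$) holds.

It follows from H(1), …, H($m$) and Lemma 4 that, for every $j$, all lanes of class $j$ except for a length $o(1)$ are home lanes in phase $j$. By Lemma 3, the lanes of class $j<m$ have total length $b_j/p_j$, and those of class $m$ have total length $1/2$. By (5), phase $j<m$ costs at least $b_j-o(1)$. In phase $m$ we have $g=h$ and $p_{m+1}=2$, so this phase costs at least $1-o(1)$. By (3), every run costs at least
$$1+(m-1)\,2^{-1/m}\big(1-2^{-1/m}\big)-o(1).$$
The middle term tends to $\ln2$ as $m\to\infty$. In view of (4), choosing first $m$ large and then $\delta$ small makes both inequalities of the theorem hold strictly, for every $K\ge K_0(m,\delta)$.

It remains to separate coincident nodes. With $K$ fixed, translate each lane vertically by its own small amount, so that no two lanes lie on the same horizontal line. There are finitely many cycles and finitely many sets of uncovered lanes, and each price depends continuously on the translations. For sufficiently small translations, every strict inequality between two prices is preserved. Every run on the translated instance is then also a run on the original one. The lengths of all covers change arbitrarily little, so both inequalities persist. □

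## 6 Conclusions

The guarantee $1+\ln2$ for the greedy lane covering algorithm cannot be improved uniformly in $K$ by assuming planar Euclidean distances, by requiring disjoint parallel lanes, or by breaking ties carefully. The loss comes from the limit on the number of legs. On the instances of Theorem 2 this limit changes the optimum by a factor of at most $1+\epsilon$. Yet by (1) with $s=\sqrt\epsilon$, removing it lowers the cost of Greedy from nearly $(1+\ln2)c(L)$ to at most $(1+2\sqrt\epsilon)c(L)$.

Our instances use many length scales and very large values of $K$, which we have not tried to estimate. They do not conflict with the good performance observed in [3] on random instances with $K=5$. The exact planar ratio for fixed $K\ge3$, and the ratio when all nodes lie on a line, remain to be determined.
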